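# AIR MCMC WITHOUT A CONVERGENT PARAMETER: ALL LIMIT LAWS AND THE WORST LIMITING COVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Central Limit Theorem (CLT) of Chimisov, Łatuszyński and Roberts for Adapted Increasingly Rarely MCMC (AirMCMC) assumes that the adapted parameter converges. We determine what remains of it for an arbitrary adaptation rule. Assume simultaneous geometric ergodicity, a moment condition on the integrand, asymptotic variances bounded away from zero, and lags of order $k^\beta$ with $\beta>1$. Then the possible limit laws of the rescaled error are exactly those with a Stein kernel in the closed convex hull of the asymptotic covariances. The smallest possible limiting coverage of the usual confidence interval with critical value $z$ is
$$
\mathbb E\left[\frac{\mathbf 1\{|B_1|\le z\}}{1+(R-1)\int_0^1\mathbf 1\{|B_u|>z\sqrt u\}\,du}\right],
$$
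where $B$ is Brownian motion and $R$ is the ratio of the extreme asymptotic variances. For $z>1$ this decays as a power of $R$, which we identify. Rules that do not know the true mean come arbitrarily close to the same exponent, on average over the run length. In contrast, a parameter resampled from the history of the chain gives an ordinary CLT under the same assumptions.

**Contents.** 1 Introduction · 2 Motivating Example · 3 AirMCMC Theory for arbitrary rules · 4 Comparison with available theory · 5 Example: Kernel Adaptive Metropolis–Hastings · 6 Discussion · 7 Proofs for Section 3 · Appendices A and B

## 1 Introduction

Let $\pi$ be a probability measure on a measurable space $\mathcal X$, and suppose that $\pi(f)=\int f\,d\pi$ is to be computed. An adaptive Markov Chain Monte Carlo (MCMC) algorithm moves with $\pi$-invariant kernels $\{P_\gamma\}_{\gamma\in\Gamma}$, chooses $\gamma$ from its own output, and returns
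$$
\hat\pi_N(f)=\frac1N\sum_{i=0}^{N-1}f(X_i).
$$
In the AirMCMC algorithms of Chimisov, Łatuszyński and Roberts [6], the parameter changes only at the times $N_0=0$ and $N_k=n_1+\dots+n_k$. The lags $n_k\ge1$ are fixed in advance.

> **Algorithm 1: AirMCMC.** For $k=0,1,2,\dots$
> 1. At time $N_k$, choose $\gamma_k$ as a measurable function of the output so far and of auxiliary random variables.
> 2. For $N_k\le i<N_{k+1}$, set $\gamma(i):=\gamma_k$ and sample $X_{i+1}\sim P_{\gamma_k}(X_i,\cdot)$.

We call any way of carrying out Step 1 a *rule*.

The laws of large numbers and the mean squared error bounds of [6] hold for every rule. Their CLT, proved for $n_k\asymp k^\beta$ with $\beta>1$, also requires $\gamma_k$ to converge. This hypothesis is an obstacle in both applications in [6, Section 5]. Convergence is not established there for the Adaptive Random Scan Gibbs Sampler, and it fails for Kernel Adaptive Metropolis–Hastings (KAMH).

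One might hope that convergence serves only to identify the variance, so that dividing by an estimated standard error restores normality. We show that this is false, and we measure the failure exactly. Under Assumptions 1–3 below (geometric ergodicity, a nondegenerate integrand with enough moments, and $o(\sqrt N)$ adaptations up to time $N$), we prove the following.

- Theorem 1 lists all possible limit laws of $\sqrt N(\hat\pi_N(f)-\pi(f))$. The list depends on the lags only through whether $N_{k+1}/N_k\to1$.
- Theorem 2 bounds from below the limiting coverage of the usual confidence interval. When $N_{k+1}/N_k\to1$, the bound is attained for every family of kernels.
- Theorem 3 shows that, for such lags, severe undercoverage can be produced without knowing $\pi(f)$.

Section 2 describes the extremal rule. Section 3 states the results, and Section 4 relates them to earlier work. Section 5 proves a CLT for parameters resampled from the history. Proofs are in Section 7 and the appendices.

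## 2 Motivating Example

Let $\pi$ be uniform on $\{-1,1\}$ and let $f(x)=x$. The kernel $P_\gamma$ keeps the current state with probability $\gamma$, and otherwise draws from $\pi$. Its asymptotic variance is $\sigma_\gamma^2=(1+\gamma)/(1-\gamma)$. Fix $R>1$ and take $\Gamma=\{0,(R-1)/(R+1)\}$, so that the two variances are $1$ and $R$. Let $n_k=k^2$.

> **Algorithm 2.** At time $N_k$, $k\ge1$:
> 1. Compute $Z=\sum_{i<N_k}f(X_i)\big/\big(\sum_{i<N_k}\sigma^2_{\gamma(i)}\big)^{1/2}$.
> 2. If $|Z|>z$, use the better kernel. Otherwise use the worse one.

The rule looks prudent, because it turns to the better kernel whenever the error is significant. But the better kernel changes $Z$ slowly, so significant errors persist, while the worse kernel moves $Z$ quickly through $[-z,z]$.

Both kernels are uniformly ergodic, and we shall see that the probability of a switch tends to zero. Even so, by Theorem 2, the coverage of the nominal 95% interval converges to a number below $0.95$. That number tends to $0$ as $R\to\infty$, and no other rule has a smaller limit.

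## 3 AirMCMC Theory for arbitrary rules

The kernels $P_\gamma(x,\cdot)$ are jointly measurable in $(\gamma,x)$, and the law of $X_0$ is fixed. For a signed measure $\mu$, write $\|\mu\|_V=|\mu|(V)$.

**Assumption 1 (Simultaneous geometric ergodicity).** There are $V:\mathcal X\to[1,\infty)$, $\rho<1$ and $b<\infty$ such that $\mathbb EV(X_0)<\infty$ and, for all $\gamma$, $x$ and $n$,
$$
P_\gamma V\le\rho V+b,\qquad \|P_\gamma^n(x,\cdot)-\pi\|_V\le b\rho^nV(x).
$$

This follows from the simultaneous minorisation and geometric drift conditions of [6] when $V$ is bounded on the small set and the minorising measure charges that set [3].

For $f:\mathcal X\to\mathbb R^d$, the asymptotic covariance under $P_\gamma$ is
$$
\Sigma_\gamma=\pi\big(g_\gamma g_\gamma^{\mathsf T}-(P_\gamma g_\gamma)(P_\gamma g_\gamma)^{\mathsf T}\big),\qquad g_\gamma=\sum_{n\ge0}\big(P_\gamma^nf-\pi(f)\big).
$$

**Assumption 2 (Integrand).** For some $a<1/2$, $\sup_x|f(x)|/V(x)^a<\infty$. The eigenvalues of $\Sigma_\gamma$ are bounded away from zero, uniformly in $\gamma$.

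**Assumption 3 (Lags).** $k^2/N_k\to0$.

We call the lags *gradual* if $N_{k+1}/N_k\to1$. The lags in the CLT of [6], namely $c_1k^\beta\le n_k\le c_2k^\beta$ with $\beta>1$, are gradual and satisfy Assumption 3.

Let $\mathcal C$ be the closed convex hull of $\{\Sigma_\gamma\}_{\gamma\in\Gamma}$. It is a compact set of positive definite matrices. Put
$$
S_N=N\big(\hat\pi_N(f)-\pi(f)\big),\qquad Q_N=\sum_{i<N}\Sigma_{\gamma(i)}.
$$

### 3.1 Limit laws

A law $\nu$ on $\mathbb R^d$ is *attainable* if, for some rule, $S_N/\sqrt N$ converges in distribution to $\nu$ as $N\to\infty$ through all integers.

We say that $\nu$ *has a Stein kernel in* $\mathcal C$ if it has a finite second moment and there is a measurable $\tau:\mathbb R^d\to\mathcal C$ such that
$$
\int y\cdot\nabla\phi(y)\,\nu(dy)=\int\operatorname{tr}\big(\tau(y)\nabla^2\phi(y)\big)\,\nu(dy),\qquad\phi\in C_c^\infty(\mathbb R^d).\tag{1}
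$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*i) If the lags are gradual, a law is attainable if and only if it has a Stein kernel in $\mathcal C$.*

*ii) If the lags are not gradual, a law is attainable if and only if it is a mixture of laws $N(0,\Sigma)$ with $\Sigma$ in the closure of $\{\Sigma_\gamma\}_{\gamma\in\Gamma}$.*

When $d=1$, write $\sigma_\gamma^2=\Sigma_\gamma$ and
$$
\underline\sigma^2=\inf_\gamma\sigma_\gamma^2,\qquad\overline\sigma^2=\sup_\gamma\sigma_\gamma^2,\qquad R=\overline\sigma^2/\underline\sigma^2 .
$$

**Remark.** For $d=1$, equation (1) says that $(\tau\nu)'+y\nu$ is constant, and integrability forces the constant to vanish. The laws in i) are therefore those with densities proportional to
$$
\frac1{\tau(y)}\exp\Big(-\int_0^y\frac{u}{\tau(u)}\,du\Big),\qquad\underline\sigma^2\le\tau\le\overline\sigma^2 .
$$
If $R>1$, they can be skewed, discontinuous or multimodal.

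### 3.2 Coverage of confidence intervals

Let $d=1$ and fix $z>0$. Let $\hat\sigma_N^2$ be any variance estimator such that, under every rule,
$$
\hat\sigma_N^2-Q_N/N\xrightarrow{P}0.\tag{2}
$$
The coverage of the usual interval is
$$
p_N=\mathbb P\Big(|\hat\pi_N(f)-\pi(f)|\le z\hat\sigma_N/\sqrt N\Big).
$$
The most common estimator qualifies, so the failure described below is not a failure of variance estimation.

**Proposition 1.** *Under Assumptions 1–3, the batch means estimator satisfies (2) whenever its batch length $\ell=\ell_N$ satisfies $\ell\to\infty$ and $\ell/N\to0$.*

For a standard Brownian motion $B$, define
$$
H_z=\int_0^1\mathbf 1\{|B_u|>z\sqrt u\}\,du,\qquad c(R,z)=\mathbb E\left[\frac{\mathbf 1\{|B_1|\le z\}}{1+(R-1)H_z}\right].\tag{3}
$$
Thus $c(1,z)$ is the nominal level, and $c(R,z)$ is strictly decreasing in $R$.

Let $\lambda(z)$ be the lowest Dirichlet eigenvalue of $-\frac12\partial_y^2+\frac y2\partial_y$ on $(-z,z)$. It is positive, continuous and strictly decreasing in $z$. The eigenfunction $1-y^2$ shows that $\lambda(1)=1$. Numerically, $\lambda(1.96)\approx0.13$.

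**Theorem 2.** *Let Assumptions 1–3 hold with $d=1$.*

*i) For every rule,*
$$
\liminf_{n\to\infty}\frac1{\log n}\sum_{N\le n}\frac{p_N}N\ge c(R,z).
$$
*In particular, $\limsup_Np_N\ge c(R,z)$.*

*ii) If the lags are gradual, there is a rule with $p_N\to c(R,z)$. If $\underline\sigma^2$ and $\overline\sigma^2$ are attained, this rule uses at most two kernels and $\mathbb P(\gamma_{k+1}\ne\gamma_k)\to0$.*

*iii) If $z>1$, there are constants $a_z,b_z>0$, depending only on $z$, such that*
$$
a_zR^{-\lambda(z)}\le c(R,z)\le b_zR^{-\lambda(z)},
$$
*and every rule satisfies $\liminf_Np_N\ge a_zR^{-\lambda(z)}$.*

**Remark.** For gradual lags, i) and ii) give
$$
\min_{\text{rules}}\ \limsup_{N\to\infty}p_N=c(R,z).
$$
The last statement of ii) shows that diminishing adaptation offers no protection. By iii), when $z>1$, a rule aimed at particular run lengths can lower the coverage further by at most a factor depending on $z$.

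Longer lags do not restore the CLT.

**Corollary 1.** *Let Assumptions 1–3 hold with $d=1$, with gradual lags or not. Then $S_N/\sqrt{Q_N}$ converges in distribution to $N(0,1)$ under every rule if and only if $R=1$.*

### 3.3 Rules that do not know the mean

The extremal rule uses $\pi(f)$. Call a rule *blind* if it does not use $\pi(f)$ and sees the chain only through the differences $f(X_i)-f(X_j)$. It may use the numbers $\sigma_\gamma^2$.

**Theorem 3.** *For $z>1$ and $\eta>0$ there is a constant $C(z,\eta)$ with the following property. If Assumptions 1–3 hold with $d=1$ and the lags are gradual, then some blind rule satisfies*
$$
\limsup_{n\to\infty}\frac1n\sum_{n\le N<2n}p_N\le C(z,\eta)\,R^{-\lambda(z)+\eta}.
$$

The rule compares the overall average with the average over a random half of the epochs, which are run with a nearly optimal kernel. It favours better kernels when the two averages disagree. By Theorem 2 iii), the exponent $\lambda(z)$ cannot be increased.

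## 4 Comparison with available theory

The CLTs for adaptive MCMC known to us assume that something settles down. In [1] and [6] it is the parameter. In [8] and [12] it is the time average of the conditional variances of the approximating martingale. The recent Air CLT in [4, Appendix D.3] assumes that $Q_{N_k}/N_k$ converges in probability, possibly to a random limit. Variance estimation for adaptive chains is studied in [2]. The almost sure rates in [10] and the mean squared error bounds in [11] need no convergence, but they do not describe the distribution of the error. Theorems 1 and 2 concern that distribution and place no condition on the rule.

It is well known in other fields that choosing variances from the data can destroy normality. Proschan and Hunsberger [18] computed the largest inflation of the type I error in a two-stage trial. Non-normal limits in bandit experiments, and reweighting schemes that avoid them, appear in [9, 20]. The closest work is by Peng and Zhou [16], who use the $G$-normal distribution to study tests in which variances are chosen from an interval and the sample size is known in advance. Here a single rule must serve all run lengths, and this leads to the closed formula (3) for the studentised statistic. We have not found this formula, or the pathwise comparison behind it (Lemma 3), in the literature.

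Several of our tools are borrowed. The Poisson equation decomposition is that of [1], used for Air algorithms in [10, 12]. Madan and Yor [14] construct one-dimensional martingales with marginals $\sqrt t\,Y$ by a diffusion whose coefficient is determined by the Stein kernel of $Y$. Theorem 1 i) shows that Air algorithms realise these marginals, in any dimension, and no others. Smoothing a Stein kernel along the Ornstein–Uhlenbeck flow is used in [13]. Identity (9) is a random Brownian scaling identity of the kind studied in [17]. The exponent $\lambda(z)$ is Breiman's exponent for the square root boundary [5].

## 5 Example: Kernel Adaptive Metropolis–Hastings

The KAMH algorithm [19] builds its proposal from a subsample of the history. In the Air version of [6] the subsample is redrawn at every adaptation time, so the parameter does not converge and no CLT is obtained there. For this type of rule the failure described above does not occur.

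**Proposition 2.** *Let $\Gamma=\mathcal X^r$, let Assumptions 1–3 hold, and let the lags be gradual. Suppose that, for all large $k$, $\gamma_k=(X_{I_1},\dots,X_{I_r})$, with indices drawn uniformly from $\{0,\dots,N_k-1\}$, with or without replacement. Then*
$$
\sqrt N\big(\hat\pi_N(f)-\pi(f)\big)\xrightarrow{d}N(0,\Sigma_*),\qquad\Sigma_*=\int\Sigma_\gamma\,\pi^{\otimes r}(d\gamma).
$$

**Proof of Proposition 2.** See Appendix A. $\square$

**Remark.** No continuity in $\gamma$ is needed. The result covers Air KAMH with a fixed scale parameter whenever its hypotheses hold. A projection of the subsample onto a compact set can be absorbed into $P_\gamma$. We do not treat simultaneous adaptation of the scale.

## 6 Discussion

The convergence hypothesis in the CLT of [6] cannot simply be deleted. Under our assumptions, a studentised CLT holds for all rules only when all kernels are equally efficient for $f$. Otherwise a rule can correlate the speed at which variance accumulates with the current error. Proposition 2 shows that a parameter which keeps moving is harmless when its effect on the variance averages out.

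Our rules are built to be extremal, and we do not claim that any sampler in use behaves this badly. For $z>1$ and gradual lags, the smallest value of $\liminf_Np_N$ is determined only up to a factor depending on $z$. We do not treat $\beta\le1$, nor the local and polynomial drift conditions of [6].

## 7 Proofs for Section 3

We first derive a scaling limit common to all the results. The lemmas are proved in Appendix B. Assume $\pi(f)=0$. Constants $C$ depend neither on the rule nor on time. Let $K_n=\#\{k\ge1:N_k\le n\}$, which is $o(\sqrt n)$ by Assumption 3.

The drift condition gives $\sup_i\mathbb EV(X_i)\le C$. Let $h_\gamma(x)$ be jointly measurable, with $|h_\gamma|\le CV^\alpha$ for some $\alpha\in(0,1]$. Hölder's inequality gives $|P_\gamma^nh_\gamma-\pi(h_\gamma)|\le C\rho^{\alpha n}V^\alpha$. Hence $\hat h_\gamma=\sum_{n\ge0}(P_\gamma^nh_\gamma-\pi(h_\gamma))$ is bounded by $CV^\alpha$, and
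$$
\begin{aligned}
\sum_{i<N}\big[h_{\gamma(i)}(X_i)-\pi(h_{\gamma(i)})\big]
={}&\sum_{i<N}\big[\hat h_{\gamma(i)}(X_{i+1})-P_{\gamma(i)}\hat h_{\gamma(i)}(X_i)\big]\\
&+\hat h_{\gamma(0)}(X_0)-\hat h_{\gamma(N)}(X_N)+\sum_{k=1}^{K_N}(\hat h_{\gamma_k}-\hat h_{\gamma_{k-1}})(X_{N_k}).
\end{aligned}\tag{4}
$$
The first sum on the right is a martingale. Every individual term is bounded in $L^{1/\alpha}$.

We may take $a\ge1/4$ in Assumption 2. Put $p=1/(2a)\in(1,2]$, and let $M_N$ be the martingale in (4) for $h_\gamma=f$. Burkholder's inequality and (4) give
$$
\|M_j-M_i\|_{2p}\le C\sqrt{|j-i|},\qquad\Big\|\max_{N\le n}|S_N-M_N|\Big\|_2\le C\big(n^{1/(2p)}+K_n\big)=o(\sqrt n).\tag{5}
$$
Next take $h_\gamma=P_\gamma(g_\gamma g_\gamma^{\mathsf T})-(P_\gamma g_\gamma)(P_\gamma g_\gamma)^{\mathsf T}$ and $\alpha=1/p$. The left side of (4) is then $\langle M\rangle_N-Q_N$, so
$$
\Big\|\max_{N\le n}|\langle M\rangle_N-Q_N|\Big\|_p\le C\big(n^{1/p}+K_n\big)=o(n).\tag{6}
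$$

Interpolate $S$ and $Q$ linearly, and set $Y^n_t=S_{nt}/\sqrt n$ and $A^n_t=Q_{nt}/n$.

**Lemma 1.** *Let $n\to\infty$ along any sequence, with a rule that may depend on $n$. The pairs $(Y^n,A^n)$ are tight for locally uniform convergence. For every limit point $(Y,A)$, the process $Y$ is a continuous martingale in the right-continuous filtration of the pair, with $Y_0=0$ and $\langle Y\rangle=A$. Moreover, $A$ is Lipschitz and $A'_t\in\mathcal C$ for almost every $t$.*

Let $\bar\Sigma_k$ be the conditional mean of $\Sigma_{\gamma_k}$ given everything that precedes the randomisation at time $N_k$. Define $k(n,t)$ by $N_{k(n,t)}\le nt<N_{k(n,t)+1}$, and put $\bar A^n_t=\int_0^t\bar\Sigma_{k(n,s)}\,ds$.

**Lemma 2.** *Let the lags be gradual. Then $A^n-\bar A^n\to0$ locally uniformly in probability. Realise the convergence of $(Y^n,A^n,\bar A^n)$ along a subsequence almost surely, by Skorokhod's theorem. Then, almost surely, $A'_t=\lim_n\bar\Sigma_{k(n,t)}$ for almost every $t$ at which this limit exists.*

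For gradual lags, $N_{k(n,t)}/n\to t$. So the rescaled values of $S$ and $Q$ seen by the rule at time $N_{k(n,t)}$ converge to $(Y_t,A_t)$.

A rule can place $\bar\Sigma_k$ within $1/k$ of any point of $\mathcal C$ that depends measurably on the past. To do so, it fixes a finite $1/k$-net of $\mathcal C$ made of convex combinations of the $\Sigma_\gamma$, and draws $\gamma_k$ with the weights of a nearest point.

### 7.1 Proof of Theorem 1

For a limit point $(Y,A)$, put $U_s=e^{-s/2}Y_{e^s}$, $s\in\mathbb R$. Then $\sup_s\mathbb E|U_s|^2<\infty$ and
$$
dU_s=-\tfrac12U_s\,ds+dm_s,\qquad d\langle m\rangle_s=A'_{e^s}\,ds,\tag{7}
$$
where $m$ has continuous martingale increments.

**i) Necessity.** If $S_N/\sqrt N$ converges in distribution to $\nu$, then $U_s\sim\nu$ for every $s$. For $\phi\in C_c^\infty$, Itô's formula gives
$$
\mathbb E\int_0^1\Big[\operatorname{tr}\big(A'_{e^s}\nabla^2\phi(U_s)\big)-U_s\cdot\nabla\phi(U_s)\Big]ds=0.
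$$
Let $\xi$ be independent and uniform on $[0,1]$. The function $\tau(y)=\mathbb E[A'_{e^\xi}\mid U_\xi=y]$ takes values in $\mathcal C$ and satisfies (1).

**Sufficiency.** Let $\nu$ have a Stein kernel $\tau$ in $\mathcal C$. We first smooth it. Fix $\Sigma\in\mathcal C$, and take independent $\zeta\sim\nu$ and $G\sim N(0,\Sigma)$. For $0<\varepsilon<1$, put $\zeta_\varepsilon=\sqrt{1-\varepsilon}\,\zeta+\sqrt\varepsilon\,G$. Apply (1) conditionally on $G$, and Gaussian integration by parts conditionally on $\zeta$. This shows that the law of $\zeta_\varepsilon$ has the Stein kernel
$$
y\mapsto\mathbb E\big[(1-\varepsilon)\tau(\zeta)+\varepsilon\Sigma\,\big|\,\zeta_\varepsilon=y\big]\in\mathcal C .
$$
This kernel is smooth, being a ratio of Gaussian convolutions.

The law of $\zeta_\varepsilon$ is continuous in total variation on $0<\varepsilon<1$, and it tends weakly to $\nu$ as $\varepsilon\to0$. Taking $\varepsilon_j\downarrow0$ in small enough steps, we obtain laws $\nu_j\to\nu$ with smooth Stein kernels $\tau_j$ in $\mathcal C$ and
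$$
\delta_j:=\sup_D|\nu_j(D)-\nu_{j+1}(D)|\to0.
$$

Let $T^j_s$ be the semigroup of
$$
dU_s=-\tfrac12U_s\,ds+\tau_j(U_s)^{1/2}dW_s.\tag{8}
$$
The coefficients are smooth with at most linear growth, so the martingale problem is well posed. By (1), $\nu_j$ annihilates the generator on $C_c^\infty$. Echeverría's theorem [7, Theorem 4.9.17] then shows that $\nu_j$ is invariant. The diffusion is uniformly elliptic, so compact sets are small. Its generator maps $1+|y|^2$ to at most $C-(1+|y|^2)$. By [15, Theorem 6.1], the total variation distance from $T^j_s(y,\cdot)$ to $\nu_j$ is at most $C_j(1+|y|^2)e^{-c_js}$, with $c_j>0$. Consequently, a solution of (8) on a half-line $(-\infty,s_0]$ with bounded second moments has marginal law $\nu_j$.

Let *rule $j$* place $\bar\Sigma_k$ within $1/k$ of $\tau_j(S_{N_k}/\sqrt{N_k})$. We shall use rule $j$ at the adaptation times in $[m_{j-1},m_j)$, where $m_0=1$.

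Suppose $m_0,\dots,m_{j-1}$ are chosen. For $m>m_{j-1}$, consider the algorithm that follows these choices, uses rule $j$ until time $m$, and uses rule $j+1$ forever after. We claim that, for all large $m$,
$$
\sup_{n\ge m}d_P\big(\mathcal L(S_n/\sqrt n),\nu_{j+1}\big)\le\delta_j+1/j,
$$
where $d_P$ is the Prokhorov distance.

If not, take violating pairs $n\ge m\to\infty$ with $m/n\to r\in[0,1]$, and a limit point $(Y,A)$. By Lemma 2, $A'_t=\tau_j(Y_t/\sqrt t)$ for almost every $t<r$, and $A'_t=\tau_{j+1}(Y_t/\sqrt t)$ for almost every $t>r$. By (7), $U$ solves (8) with index $j$ before time $\log r$, and with index $j+1$ afterwards. So $Y_1=U_0$ has law $\nu_{j+1}$ if $r=0$, and law $\nu_jT^{j+1}_{\log(1/r)}$ if $r>0$. Both laws are within $\delta_j$ of $\nu_{j+1}$ in total variation, which is a contradiction.

Take such an $m$ as $m_j$. Under the resulting rule, the displayed bound holds for $m_j\le n\le m_{j+1}$, for every $j$. Hence $S_n/\sqrt n$ converges in distribution to $\nu$.

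**ii)** There are $q>1$ and infinitely many $k$ with $N_{k+1}\ge qN_k$. Let $\nu$ be attained, and take a limit point along these values $n=N_k$. Then $A_t=A_1+(t-1)\Sigma$ on $[1,q]$, where $\Sigma$ is a random element of the closure of $\{\Sigma_\gamma\}$. Since the filtration is right-continuous, $\Sigma$ is known at time $1$.

The process $\exp(i\theta\cdot Y_t+\frac12\theta^{\mathsf T}A_t\theta)$ is a martingale, and $Y_t/\sqrt t\sim\nu$. So the characteristic function of $\nu$ satisfies
$$
\hat\nu(r\theta)=\mathbb E\exp\Big(i\theta\cdot Y_1-\tfrac12(r^2-1)\theta^{\mathsf T}\Sigma\theta\Big),\qquad1\le r\le\sqrt q .
$$
Both sides are entire in $r$, because $\Sigma$ is bounded and boundedness of $A_1$ gives $Y_1$ all exponential moments. The identity therefore holds for every $r$. Replace $\theta$ by $\theta/r$ and let $r\to\infty$. This gives $\hat\nu(\theta)=\mathbb Ee^{-\theta^{\mathsf T}\Sigma\theta/2}$.

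Conversely, draw $\Sigma$ from the mixing law at time $0$, and choose $\gamma_k$ from a fixed countable set so that $\Sigma_{\gamma_k}\to\Sigma$. Every limit point has $A_t=t\Sigma$. The same exponential martingale shows that $Y_1$ has the required law. $\square$

### 7.2 Proof of Theorem 2

Rescale $f$ so that $\underline\sigma^2=1$ and $\overline\sigma^2=R$. For a limit point $(Y,A)$, let $\Theta$ be the inverse of $A$, so that $1/R\le\Theta'\le1$. By the Dambis–Dubins–Schwarz theorem, $B=Y\circ\Theta$ is a standard Brownian motion. Put
$$
Z_u=\frac{B_u}{\sqrt u},\qquad E=\{u>0:|Z_u|<z\},\qquad\Theta_*(u)=\int_0^uw(Z_v)\,dv,
$$
where $w=1/R$ on $(-z,z)$ and $w=1$ elsewhere. By (2), the studentised error at time $\lfloor nt\rfloor$ converges in distribution, along the subsequence, to $Z_{A_t}$.

The rule thus affects only the clock $\Theta$. The next lemma shows that $\Theta_*$ is extremal path by path, up to a bounded term.

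**Lemma 3.** *Let $E\subset(0,\infty)$ be measurable, and let $\Theta_*(u)=\int_0^u(R^{-1}\mathbf 1_E+\mathbf 1_{E^c})$. If $\Theta$ is Lipschitz, $\Theta(0)=0$ and $1/R\le\Theta'\le1$, then for $0<u_0<u_1$,*
$$
\int_{u_0}^{u_1}\mathbf 1_E\,d\log\Theta\ \ge\ \int_{u_0}^{u_1}\mathbf 1_E\,d\log\Theta_*-\log R .
$$

**i)** Fix an integer $L>R$. Take a limit point along a sequence realising the lower limit below. Fatou's lemma, the portmanteau theorem and the substitution $t=\Theta(u)$ give
$$
\liminf_n\sum_{n\le N<Ln}\frac{p_N}N\ \ge\ \mathbb E\int_1^L\mathbf 1_E(A_t)\frac{dt}t\ \ge\ \mathbb E\int_R^L\mathbf 1_E\,d\log\Theta ,
$$
because $A_1\le R$ and $A_L\ge L$.

Almost surely, $R\,\Theta_*(1)=1+(R-1)H_z$. By Brownian scaling,
$$
\mathbb E\Big[\mathbf 1_E(u)\frac{w(Z_u)}{\Theta_*(u)}\Big]=\frac{c(R,z)}u .
$$
Lemma 3 therefore bounds the lower limit from below by $c(R,z)\log L-2\log R$. Sum over the blocks $[L^j,L^{j+1})$, and then let $L\to\infty$.

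**ii)** If $|S_{N_k}|\le z\sqrt{Q_{N_k}}$, choose a kernel with variance at least $R-1/k$. Otherwise choose one with variance at most $1+1/k$. When the extremes are attained, use two fixed extremal kernels.

By Lemma 2, for almost every $t$, $A'_t=R$ if $|Z_{A_t}|<z$, and $A'_t=1$ if $|Z_{A_t}|>z$. The set $\{u:|Z_u|=z\}$ is almost surely null, and $A$ is bi-Lipschitz. Hence $\Theta=\Theta_*$ for every limit point. Write $T_t=\Theta_*^{-1}(t)$. It follows that the studentised error converges in distribution to $Z_{T_1}$ along the whole sequence.

By scaling, the law of $Z_{T_t}$ does not depend on $t$, and $(Z_u,\Theta_*(u))$ has the law of $(B_1,u\Theta_*(1))$. For bounded measurable $F$ we obtain
$$
\begin{aligned}
\mathbb EF(Z_{T_1})&=\mathbb E\int_1^eF(Z_{T_t})\frac{dt}t
=\int_0^\infty\mathbb E\Big[\mathbf 1\{1\le\Theta_*(u)\le e\}F(Z_u)\frac{w(Z_u)}{\Theta_*(u)}\Big]du\\
&=\mathbb E\Big[F(B_1)\frac{w(B_1)}{\Theta_*(1)}\int_0^\infty\mathbf 1\{1\le u\Theta_*(1)\le e\}\frac{du}u\Big]
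=\mathbb E\Big[F(B_1)\frac{w(B_1)}{\Theta_*(1)}\Big].
\end{aligned}\tag{9}
$$
So the limit law has no atoms and gives mass $c(R,z)$ to $[-z,z]$. This proves $p_N\to c(R,z)$.

Since $N_{k+1}/N_k\to1$, the values of $S_N/\sqrt{Q_N}$ at $N_k$ and $N_{k+1}$ converge jointly to $(Z_{T_1},Z_{T_1})$. The probability that they lead to different decisions tends to zero.

**iii)** We use the following estimates.

**Lemma 4.** *For $z>0$ there are $c_z,C_z>0$ such that, for all $R\ge1$ and $x>0$,*
$$
\mathbb P\big(|B_u|<z\sqrt u\ \text{ for }1\le u\le R\big)\ge c_zR^{-\lambda(z)},\qquad\mathbb P(H_z\le x)\le C_zx^{\lambda(z)} .
$$

Every limit point has $A_1\in[1,R]$. Hence $\liminf_Np_N\ge\mathbb P([1,R]\subset E)\ge c_zR^{-\lambda(z)}$.

On the event $[1/R,1]\subset E$ we have $H_z\le1/R$. By scaling, $c(R,z)\ge\frac12c_zR^{-\lambda(z)}$.

Finally, $1+(R-1)H_z\ge\max(1,RH_z)$, so
$$
c(R,z)\le\int_0^1\mathbb P\Big(H_z\le\frac1{Ry}\Big)dy\le\frac{C_z}{1-\lambda(z)}R^{-\lambda(z)} .
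$$
Here $\lambda(z)<1$ because $z>1$. $\square$

**Proof of Corollary 1.** If $R=1$, every limit point $Y$ is a Brownian motion with the common variance, and the CLT follows. If $R>1$ and the lags are gradual, apply Theorem 2 ii).

Otherwise, choose $q>1$ and an infinite set $\mathcal K$ of indices with $N_{k+1}\ge qN_k$. Make it so sparse that $N_{k'+1}/N_k\to0$ for consecutive $k'<k$ in $\mathcal K$. Take two kernels with variances $\sigma_1^2\ne\sigma_2^2$. Use the second when $k\in\mathcal K$ and $S_{N_k}>0$, and the first otherwise.

Along $n=N_k$, $k\in\mathcal K$, a limit point has $Y_1\sim N(0,\sigma_1^2)$. The value of $A_q$ is $\sigma_1^2+(q-1)\sigma_2^2$ if $Y_1>0$, and $q\sigma_1^2$ if $Y_1<0$. Thus
$$
\mathbb E\big[Y_q/\sqrt{A_q}\big]=\mathbb E\big[Y_1/\sqrt{A_q}\big]\ne0,
$$
and the limit at the times $\lfloor qN_k\rfloor$ is not $N(0,1)$. $\square$

### 7.3 Proof of Theorem 3

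Keep the normalisation and notation of Section 7.2. Constants now depend only on $z$ and $\eta$. Choose $\varepsilon>0$ with $\lambda':=\lambda(z+2\varepsilon)>\lambda(z)-\eta$, and note that $\lambda'<1$. By enlarging $C(z,\eta)$, we may assume that $v:=\log^2R$ lies in $[1,R/2]$.

Mark each epoch as a *pilot* by an independent fair coin, tossed at its start. In a pilot epoch, use a kernel with variance at most $1+1/k$. Let $\tilde\pi_N$ be the average of $f(X_i)$ over the pilot times $i<N$. The *check* at time $N_k$ is passed if there are no such times yet, or if
$$
N_k\,|\hat\pi_{N_k}(f)-\tilde\pi_{N_k}|\le(z+\varepsilon)\sqrt{Q_{N_k}} .
$$
In a non-pilot epoch, randomise so that the mean variance is within $1/k$ of $R-1$ if the check is passed, and within $1/k$ of $2v-1$ if it is not. This rule is blind. Up to $O(1/k)$, it has $\bar\Sigma_k=R/2$ after a pass and $\bar\Sigma_k=v$ after a failure.

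Include the mark $\chi\in\{0,1\}$ in the parameter. Decomposition (4) and the proof of Lemma 1 apply to $\chi f$. By the martingale estimate in the proof of Lemma 2, both the number of pilot times before $nt$ and their accumulated variance are $nt/2+o_P(n)$, locally uniformly in $t$. Hence, jointly with $(Y^n,A^n)$ along a subsequence,
$$
t\sqrt n\,\tilde\pi_{\lfloor nt\rfloor}\to\sqrt2\,W_t
$$
locally uniformly on $t>0$. Here $W$ is a standard Brownian motion, which need not be independent of $B$.

By Lemma 2, $v\le A'\le R/2$. Moreover, for almost every $t$,
$$
A'_t=\begin{cases}R/2&\text{if }|Y_t-\sqrt2W_t|<(z+\varepsilon)\sqrt{A_t},\\ v&\text{if }|Y_t-\sqrt2W_t|>(z+\varepsilon)\sqrt{A_t}.\end{cases}
$$
Let $G$ be the event that $\sqrt2|W_t|<\varepsilon\sqrt{vt}$ for all $t\in[1/R,2]$. The Brownian maximal inequality on dyadic intervals gives
$$
\mathbb P(G^c)\le C(\log R)e^{-\varepsilon^2v/8}\le C/R.
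$$

On $G$, since $A_t\ge vt$, the following hold for almost every $t\in[1/R,2]$. If $|Z_{A_t}|\le z$, then $A'_t=R/2$. If $|Z_{A_t}|>z+2\varepsilon$, then $A'_t=v$. These two facts give, respectively,
$$
\int_1^2\mathbf 1\{|Z_{A_t}|\le z\}\,dt\le\frac{2A_2}R,\qquad\int_0^{A_2}\mathbf 1\{|Z_u|>z+2\varepsilon\}\,du\le A_{1/R}+2v\le3v .
$$
By the second bound, scaling and Lemma 4,
$$
\mathbb P(A_2>u,\ G)\le\mathbb P(uH_{z+2\varepsilon}\le3v)\le C(v/u)^{\lambda'} .
$$
Take the limit point along a sequence realising the upper limit in the theorem. Since $A_2\le R$, the reverse Fatou lemma and the portmanteau theorem bound that upper limit by
$$
\mathbb P(G^c)+\frac2R\int_0^RC\Big(\frac vu\Big)^{\lambda'}du\le\frac CR+C\Big(\frac{\log^2R}R\Big)^{\lambda'}\le CR^{-\lambda(z)+\eta}.\qquad\square
$$

## Appendix A

**Proof of Proposition 1.** Let $m=\lfloor N/\ell\rfloor$ and $\Delta_j=S_{j\ell}-S_{(j-1)\ell}$. The estimator is
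$$
\hat\sigma_N^2=\frac1{\ell(m-1)}\Big(\sum_{j=1}^m\Delta_j^2-\frac{S_{m\ell}^2}m\Big).
$$
By (5), $\mathbb ES_{m\ell}^2/m\le C\ell=o(N)$. Let $\Delta_j^M$ be the corresponding increments of $M$. By (4),
$$
\mathbb E\sum_j(\Delta_j-\Delta_j^M)^2\le C(m+K_N^2)=o(N).
$$
The Cauchy–Schwarz inequality then gives $\sum_j\Delta_j^2-\sum_j(\Delta_j^M)^2=o_P(N)$.

The variables $(\Delta_j^M)^2-(\langle M\rangle_{j\ell}-\langle M\rangle_{(j-1)\ell})$ are martingale differences with $L^p$ norm at most $C\ell$. Their sum has $L^p$ norm at most $C\ell m^{1/p}=o(N)$. Now apply (6) and $Q_N-Q_{m\ell}=O(\ell)$. $\square$

**Proof of Proposition 2.** Let $h$ be the symmetrisation of the bounded function $\gamma\mapsto\Sigma_\gamma$ on $\mathcal X^r$. With $N=N_k$,
$$
\bar\Sigma_k=\binom Nr^{-1}\sum_{i_1<\dots<i_r<N}h(X_{i_1},\dots,X_{i_r})+O(1/N).
$$
Let $h_j$ be $h$ with its last $r-j$ arguments integrated against $\pi$. Thus $h_r=h$ and $h_0=\Sigma_*$. The contribution of $h_j-h_{j-1}$ to the sum is
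$$
\sum_{i_1<\dots<i_{j-1}}\ \sum_{i_{j-1}<i<N}\binom{N-1-i}{r-j}(h_j-h_{j-1})(X_{i_1},\dots,X_{i_{j-1}},X_i),
$$
with $i_0=-1$.

Given the past up to time $i_{j-1}$, the function of $X_i$ here is bounded and has $\pi$-mean zero. Apply (4) from time $i_{j-1}+1$ with $\alpha=1/2$. The unweighted partial sums then have $L^2$ norm at most $C\sqrt N$. The weights are monotone and at most $N^{r-j}$, so summation by parts bounds the inner sum by $CN^{r-j+1/2}$ in $L^2$. The whole contribution is therefore $O(N^{r-1/2})$.

Hence $\bar\Sigma_k\to\Sigma_*$ in $L^2$. By Lemmas 1 and 2, every limit point has $A_t=t\Sigma_*$, so $Y$ is a Brownian motion with covariance $\Sigma_*$. $\square$

## Appendix B

**Proof of Lemma 1.** All difference quotients of $A^n$ lie in the compact convex set $\mathcal C$. This gives tightness of $A^n$ and the statements about $A$.

Since $p>1$, the first bound in (5) and Kolmogorov's criterion give tightness of the interpolated processes $M_{nt}/\sqrt n$. By the second bound in (5), they have the same limits as $Y^n$.

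The processes $M_N$ and $M_NM_N^{\mathsf T}-\langle M\rangle_N$ are martingales in a filtration to which $S$ and $Q$ are adapted. At each fixed rescaled time they are bounded in $L^p$, and so are uniformly integrable. Using (6), we may pass to the limit in the martingale identities. Thus $Y$ and $YY^{\mathsf T}-A$ are martingales in the filtration of $(Y,A)$. By path continuity they remain so in its right-continuous version. $\square$

**Proof of Lemma 2.** At the times $N_k/n$, the process $A^n-\bar A^n$ equals the martingale
$$
\frac1n\sum_{j<k}n_{j+1}(\Sigma_{\gamma_j}-\bar\Sigma_j),
$$
and it is linear in between. By Doob's inequality,
$$
\mathbb E\sup_{t\le T}|A^n_t-\bar A^n_t|^2\le\frac C{n^2}\sum_{j:\,N_j\le nT}n_{j+1}^2 .
$$
For gradual lags, the largest lag in this sum is $o(n)$ and their total is $O(n)$. So the bound tends to zero.

In the almost sure realisation, the derivatives $\bar\Sigma_{k(n,\cdot)}$ of $\bar A^n$ are bounded and converge weakly to $A'$ in $L^2[0,T]$. On the set where they also converge pointwise, dominated convergence shows that the two limits agree almost everywhere. $\square$

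**Proof of Lemma 3.** Put $D=\log\Theta-\log\Theta_*$. Then $|D|\le\log R$, and $D'=\Theta'/\Theta-\Theta_*'/\Theta_*$ almost everywhere.

On $E\cap\{D\le0\}$ we have $\Theta'\ge\Theta_*'$ and $\Theta\le\Theta_*$, so $D'\ge0$. On $E^c\cap\{D>0\}$ we have $\Theta'\le\Theta_*'$ and $\Theta>\Theta_*$, so $D'\le0$. Therefore
$$
\mathbf 1_ED'\ \ge\ \mathbf 1_{\{D>0\}}D'=(D^+)'
$$
almost everywhere. Integrating gives
$$
\int_{u_0}^{u_1}\mathbf 1_E\,dD\ge D^+(u_1)-D^+(u_0)\ge-\log R.\qquad\square
$$

**Proof of Lemma 4.** Write $\lambda=\lambda(z)$ and $\mu=N(0,1)$. The process $O_s=e^{s/2}B_{e^{-s}}$ is a stationary Ornstein–Uhlenbeck process, with Dirichlet form $\mathcal E(h)=\frac12\mu(h'^2)$. Let $h_0>0$ be the normalised principal Dirichlet eigenfunction on $(-z,z)$. By the spectral theorem, the probability that $O$ stays in $(-z,z)$ for a time $\log R$ is at least $\mu(h_0)^2R^{-\lambda}$. This is the first claim.

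For $q\ge1$, define
$$
\lambda_q=\inf\big\{\mathcal E(h)+q\,\mu(h^2\mathbf 1_{\{|y|>z\}}):\ \mu(h^2)=1\big\}\le\lambda .
$$
Take a normalised $h$ for which the expression in braces is at most $\lambda+1$. Then
$$
h(z)^2\le\int_z^{z+1}\big(h^2+2|hh'|\big)dy\le Cq^{-1/2},
$$
and likewise at $-z$. On $(-z,z)$, subtract from $h$ the affine function that agrees with it at $\pm z$, and extend the result by zero. The new function $\tilde h$ satisfies
$$
\mathcal E(\tilde h)\le\mathcal E(h)+Cq^{-1/4},\qquad\mu(\tilde h^2)\ge1-Cq^{-1/4}.
$$
Since $\mathcal E(\tilde h)\ge\lambda\mu(\tilde h^2)$, we obtain $\lambda_q\ge\lambda-Cq^{-1/4}$.

Now $H_z=\int_0^\infty e^{-s}\mathbf 1\{|O_s|>z\}\,ds$. For an integer $L\ge1$,
$$
e^LH_z\ge\sum_{j=0}^{L-1}e^j\int_{L-j-1}^{L-j}\mathbf 1\{|O_s|>z\}\,ds .
$$
The Feynman–Kac operator over unit time, with killing rate $q$ outside $[-z,z]$, has norm $e^{-\lambda_q}$ on $L^2(\mu)$. Hence
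$$
\mathbb P(H_z\le e^{-L})\le e\,\mathbb E\exp(-e^LH_z)\le e\prod_{j=0}^{L-1}\exp\big(-\lambda+Ce^{-j/4}\big)\le Ce^{-\lambda L}.
$$
Monotonicity in $x$ gives the second claim. $\square$
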